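\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic}
\newcommand{\RSD}{\mathit{RSD}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\eps}{\varepsilon}

\title{Hashed Equal Contribution: Nearly Strategyproof Probabilistic Voting in Nearly Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
When preferences have ties, random serial dictatorship (RSD) is strategyproof, but its lottery is \#P-hard to compute. The RMEC rule of Aziz, Luo, and Rizkallah is easy to compute and shares with RSD anonymity, ex post efficiency, proportional share, and very strong participation. However, one agent can move almost all of its probability by lying.
For every fixed $\eps>0$, we give a rule with these four properties under which no misreport gains more than $\eps$, for utilities in $[0,1]$. For $n$ agents and $m$ alternatives, its lottery can be computed exactly and deterministically in time $n^{O(1)}m^{O(\log\log m)}$. A variant takes time polynomial in $n$, $m$, and $1/\eps$, given a table that depends only on $m$ and $\eps$. Neutrality is not guaranteed.
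A second rule has the four properties and is neutral, polynomial-time computable, and strategyproof for agents who compare lotteries lexicographically. We also show that RSD probabilities in voting admit no FPRAS unless $\mathrm{NP}=\mathrm{RP}$.
\end{abstract}

\section{Introduction}

A voting rule should give agents a reason to take part and little reason to lie. It should also treat them equally and avoid Pareto dominated alternatives. We study these aims for \emph{probabilistic social choice functions (PSCFs)}, which map ordinal preferences to lotteries. A lottery often describes a division of time or money. In that case it is not enough to draw from it, because the shares themselves are the decision.

For strict preferences, random dictatorship meets all of these aims. Its standard extension to ties is random serial dictatorship (RSD), whose shares are \#P-hard to compute~\cite{ABB}. Aziz, Luo, and Rizkallah~\cite{ALR} therefore proposed the Rank Maximal Equal Contribution rule (RMEC). Each of the $n$ agents spends probability $1/n$ inside her top indifference class, and a positional score decides where it goes. RMEC retains the participation and fairness guarantees of RSD, but it loses strategyproofness almost entirely: a misreport can be worth $1-2/n$ on a utility scale from $0$ to $1$ (Example~\ref{ex:rmec}). We ask how much of this loss is needed to make the shares computable.

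The obstacle is anonymity. Averaging serial dictatorship over a few fixed orders of the agents is strategyproof and easy to compute, but the result depends on their names. Averaging over freshly sampled orders gives shares that are not a function of the profile, and that are anonymous only in distribution. We can restore anonymity by ordering ballots instead of agents, but then an agent can choose her place in the order by choosing her ballot. Our main result is an explicit small family of orders for which this choice is almost worthless.

\begin{table}[t]
\centering
\begin{tabular}{lcccc}
\toprule
&RSD&RMEC&HEC&LEC\\
\midrule
Ex post efficient&+&+&+&+\\
Very strong SD-participation&+&+&+&+\\
Anonymous, proportional share&+&+&+&+\\
Neutral&+&+&$\cdot$&+\\
\midrule
Worst gain from misreporting&$0$&$\to1$&$\le\eps$&$\cdot$\\
DL- and weakly SD-strategyproof&+&--&$\cdot$&+\\
\midrule
Computing the lottery&\ \#P-hard\ &\ poly.\ &\ $n^{O(1)}m^{O(\log\log m)}$\ &\ poly.\\
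\bottomrule
\end{tabular}
\smallskip
\caption{The new rules HEC (for fixed $\eps>0$) and LEC beside RSD and RMEC, on the domain of all weak orders. A dot means that we claim no guarantee.}
\label{tab:summary}
\end{table}

\paragraph{Contributions}
We introduce \emph{Hashed Equal Contribution (HEC)}. For every fixed $\eps>0$, it is anonymous and ex post efficient, satisfies proportional share and very strong SD-participation, and limits the additive gain from any misreport to $\eps$ (Theorem~\ref{thm:main}). The first four properties hold exactly. The incentive bound holds at every profile of weak orders, whatever the numbers of agents and alternatives. The lottery is computed deterministically in time $(nm)^{O(1)}k^{O(\log\log k)}$, where $k$ bounds the size of the top indifference classes. This is polynomial when $k\le m^{1/\log\log m}$, but not in general. A variant runs in time polynomial in $n$, $m$, and $1/\eps$ once a suitable table has been fixed, and a randomly generated table is suitable with high probability (Theorem~\ref{thm:table}).

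Our second rule, \emph{Lexicographic Equal Contribution (LEC)}, has the same four properties. It is also neutral, polynomial-time computable, and strategyproof for lexicographic agents (Theorem~\ref{thm:lec}). In particular, no misreport yields a strict improvement in stochastic dominance. Table~\ref{tab:summary} compares the rules.

Finally, Aziz et al.~\cite{ALR} left open whether RSD has a fully polynomial randomized approximation scheme (FPRAS). It does not, unless $\mathrm{NP}=\mathrm{RP}$. It is even NP-hard to tell a probability of at least $(n!)^{-\eps}$ from one of at most $(n!)^{\eps-1}$, for any fixed $\eps\in(0,1/2)$ (Theorem~\ref{thm:rsd}).

\section{Related Work}

For strict preferences, Gibbard~\cite{Gib} characterized random dictatorships by strategyproofness and ex post efficiency. With ties, anonymity and neutrality make the stronger property of SD-efficiency incompatible with even weak SD-strategyproofness~\cite{BBEG}. The participation notions we use are due to Brandl, Brandt, and Hofbauer~\cite{BBH}, who proved that RSD satisfies the strongest of them. The equal contribution format, and the argument that it makes participation strictly beneficial, come from~\cite{ALR}.

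Aziz, Brandt, and Brill~\cite{ABB} proved that RSD is \#P-hard to compute, and Aziz and Mestre~\cite{AM} gave parameterized algorithms. In the assignment setting it is NP-complete to decide whether an agent obtains a given object with positive probability, which rules out an FPRAS there unless $\mathrm{NP}=\mathrm{RP}$~\cite{SS}. That argument is unavailable in voting, where the support of RSD can be found in polynomial time~\cite{ABB}.

The closest earlier proposal is the maximal recursive rule (MR) of Aziz~\cite{MR}, which was presented as a polynomial-time, weakly SD-strategyproof alternative to RSD. Example~\ref{ex:mr} shows that MR, as specified in~\cite{Part}, is not weakly SD-strategyproof. LEC keeps the recursion of MR and changes its weights. Brandt and Lederer~\cite{BL} obtain weak strategyproofness for strict preferences from probabilities proportional to scores, an idea that LEC also uses. Birrell and Pass~\cite{BP} obtain approximate strategyproofness in large electorates by adding noise, so that each agent has little influence. Under ties and ex post efficiency, influence cannot be made small in this sense: an agent must be decisive when everyone else is indifferent.

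Our tools come from derandomization. They are universal hashing~\cite{CW}, ordering by hash values~\cite{BCFM}, and the use of small overlaps to make a coordinate hard to predict~\cite{NW}. Hashing into buckets also appears in deterministic approximate counting for DNF formulas~\cite{LV,GMR}, where a similar $\log\log$ exponent occurs~\cite{GMR}. Unlike a counting algorithm, HEC need not approximate the fully random process.

\section{Preliminaries}

There are agents $N=\{1,\dots,n\}$ and alternatives $A=\{a_1,\dots,a_m\}$. A profile $R$ gives each agent $i$ a weak order $\succsim_i$ on $A$. For nonempty $S\subseteq A$, let $\tp_i(S)$ be the set of her best alternatives in $S$. Her \emph{upper sets} are the sets $\{x:x\succsim_i y\}$ for $y\in A$. A PSCF $f$ maps each profile, with any number of agents, to a lottery over $A$. It is \emph{anonymous} if it ignores the names of agents, and \emph{neutral} if it commutes with renaming alternatives.

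Agent $i$ weakly prefers a lottery $p$ to $q$ by \emph{stochastic dominance (SD)} if $p(U)\ge q(U)$ for all her upper sets $U$. She weakly prefers $p$ in the \emph{downward lexicographic (DL)} sense if the first nonzero difference $p(E)-q(E)$, if any, is positive, where $E$ runs through her indifference classes from best to worst.

\paragraph{Efficiency and fairness}
A PSCF is \emph{ex post efficient} if Pareto dominated alternatives get probability zero. It satisfies \emph{proportional share}~\cite{Dud,ALR} if $f(R)(\bigcup_{i\in I}\tp_i(A))\ge |I|/n$ for all $R$ and $I\subseteq N$. A lottery is \emph{SD-efficient} if no lottery is weakly SD-better for all agents and strictly so for one.

\paragraph{Participation}
Let $n\ge2$, and let $R_{-i}$ be $R$ without agent $i$. \emph{Strong SD-participation} requires that $i$ always weakly SD-prefers $f(R)$ to $f(R_{-i})$. \emph{Very strong SD-participation} also requires strict preference whenever $f(R_{-i})(\tp_i(A))<1$.

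\paragraph{Strategyproofness}
Let $R'$ arise from $R$ by a change in the report of agent $i$. A PSCF is \emph{$\eps$-strategyproof} if always
\[
f(R')(U)\le f(R)(U)+\eps\qquad\text{for every upper set $U$ of $\succsim_i$.}
\]
A utility function with values in $[0,1]$ that represents $\succsim_i$ is a constant plus a nonnegative combination of indicators of upper sets, with coefficients summing to at most one. Hence a misreport raises its expectation by at most $\eps$. The case $\eps=0$ is SD-strategyproofness. A PSCF is \emph{DL-strategyproof} if $i$ always weakly DL-prefers $f(R)$ to $f(R')$. This implies \emph{weak SD-strategyproofness}, which says that she never strictly SD-prefers $f(R')$.

\paragraph{Serial dictatorship}
A \emph{ballot} on $S$ is a weak order on $S$. To run a sequence of ballots, start with the \emph{working set} $S$, and let each ballot in turn replace the working set by its best elements there. The \emph{winner} is the alternative of least index in the final set. Repeated occurrences of a ballot have no effect. RSD runs the agents' ballots on $A$ in uniformly random order and chooses uniformly from the final set.

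While $a$ survives, the working set consists of the alternatives tied with $a$ on all ballots so far. Thus $a$ is in the final set exactly when
\begin{equation}\label{eq:lex}
\text{for each $x$, the first ballot that does not tie $a$ and $x$, if any, prefers $a$.}
\end{equation}

\begin{lemma}\label{lem:insert}
Let a sequence have winner $a$, and let $W$ be the working set after some prefix.
\begin{enumerate}
\item[(i)] An agent weakly prefers inserting her true ballot directly after the prefix to inserting another ballot there, and to inserting nothing.
\item[(ii)] If ballots that rank $a$ among the best elements of $W$ are inserted at any positions after the prefix, then $a$ still wins.
\end{enumerate}
\end{lemma}
\begin{proof}
In (i), the winner lies in $W$ in every case, and the true ballot makes it one of her best elements of $W$. For (ii), regard the index order as a last, strict ballot and apply~\eqref{eq:lex}. If $x\notin W$, the first ballot separating $x$ from $a$ lies in the prefix. If $x\in W$, no inserted ballot prefers $x$ to $a$.\qed
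\end{proof}

\section{Hashed Equal Contribution}

Suppose that for every nonempty $S\subseteq A$ we have a PSCF $g_S$ on $S$, called a \emph{tie-breaker}. We apply it to profiles on $A$ by restricting them to $S$. The associated \emph{equal contribution rule} is
\begin{equation}\label{eq:ec}
f(R)=\frac1n\sum_{j\in N}g_{\tp_j(A)}(R).
\end{equation}
RMEC has a similar form. It spends the share of $j$ on those alternatives in $\tp_j(A)$ that have the most first places in the whole profile, then the most second places, and so on. A single ballot can therefore redirect many shares.

\begin{example}\label{ex:rmec}
We replicate an agent in an example from~\cite{ALR}:
\[
1:\ a,b,c,d,e\qquad 2:\ e,d,c,b,a\qquad 3,\dots,n:\ \{c,d\},\{a,b,e\}.
\]
Under RMEC, agents $3,\dots,n$ contribute to $d$. If agent 1 reports $a,c,b,d,e$, they all contribute to $c$. The probability of her upper set $\{a,b,c\}$ rises by $1-2/n$.
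\end{example}

The tie-breaker of HEC calls ballots in small groups that are chosen by hash functions. We need the following standard fact.

\begin{lemma}\label{lem:hash}
For integers $\ell\ge1$ and $B\ge2$, there is a list of at most $(2\ell B)^3$ maps from $\{0,1\}^\ell$ to $\{0,\dots,B-1\}$ such that any two distinct strings collide under at most a $2/B$ fraction of the maps. The list can be generated, and each map evaluated, in time polynomial in $\ell$ and $B$.
\end{lemma}
\begin{proof}
Take the least prime $q\ge\ell B$, so that $q\le2\ell B$. Read a string $x$ as the coefficients of a polynomial $P_x$ over $\mathbb F_q$. Use the maps
$x\mapsto((vP_x(u)+v')\bmod q)\bmod B$, where $u,v,v'\in\mathbb F_q$ and $v\ne0$. For $x\ne y$, we have $P_x(u)=P_y(u)$ with probability at most $\ell/q\le1/B$. Distinct values collide in the second step with probability at most $1/B$~\cite{CW}.\qed
\end{proof}

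Fix $\eps\in(0,1)$ and a set $S$ of $k\ge2$ alternatives; for $k=1$ there is nothing to decide. Set
\begin{gather*}
d=\lceil14/\eps\rceil,\qquad w=2d\lceil\log_2(k^2d)\rceil,\qquad B=8dw,\\
L=B\lceil\log_2d\rceil,\qquad M=d(k^2w)^2.
\end{gather*}
A \emph{label} is a pair $(r,c)$ consisting of a ballot $r$ on $S$ and a copy number $c\in\{1,\dots,w+1\}$. It is \emph{present} if at least $c$ agents have ballot $r$ on $S$. We encode labels as strings of $O(k\log k+\log w)$ bits, which also gives them a fixed order.

A \emph{seed} consists of a map $h_0$ from labels to $\{0,\dots,M-1\}$ and of pairs $(h_t,b_t)$ for $t=1,\dots,16w+L$. Here $h_t$ maps $\{0,\dots,M-1\}$ to $\{0,\dots,B-1\}$, and $b_t\in\{0,\dots,B-1\}$. All maps are taken from the lists of Lemma~\ref{lem:hash}. Round $t$ \emph{calls} the label $\alpha$ if $h_t(h_0(\alpha))=b_t$. The first $16w$ rounds are the \emph{opening}, and the other $L$ are the \emph{main rounds}. HEC is the rule~\eqref{eq:ec} with the tie-breaker $\varphi_S$ of Algorithm~\ref{alg:hec}.

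\begin{algorithm}[t]
\caption{The tie-breaker $\varphi_S$ of Hashed Equal Contribution}
\label{alg:hec}
\begin{algorithmic}[1]
\REQUIRE the agents' ballots on $S$
\ENSURE a lottery over $S$
\FOR{each seed}
\STATE Start with the empty sequence.
\FOR{$t=1$ to $16w+L$}
\STATE Append the present labels called in round $t$, in the fixed order.
\ENDFOR
\STATE Append all present labels in the fixed order (the \emph{closing list}).
\STATE Run the ballots of these labels and record the winner.
\ENDFOR
\RETURN for each alternative, the fraction of seeds for which it wins.
\end{algorithmic}
\end{algorithm}

\section{Properties of HEC}

We first record what an equal contribution rule inherits from its tie-breakers. Call $g_S$ \emph{serial} if each alternative in its support is in the final set for some order of all the agents' ballots on $S$.

\begin{lemma}\label{lem:ec}
The rule~\eqref{eq:ec} satisfies proportional share and equals random dictatorship on strict profiles. Moreover:
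\begin{enumerate}
\item[(i)] If all $g_S$ are anonymous, $\eps$-strategyproof, or DL-strategyproof, then so is $f$.
\item[(ii)] If all $g_S$ satisfy strong SD-participation, then $f$ satisfies very strong SD-participation.
\item[(iii)] If all $g_S$ are serial, then $f$ is ex post efficient, and $f(R)$ is SD-efficient whenever $\RSD(R)$ is.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claims hold because term $j$ of~\eqref{eq:ec} is supported on $\tp_j(A)$. Anonymity is clear. When $i$ is truthful, her own term is best possible for her. In every other term, her report does not affect the set $\tp_j(A)$, so the guarantee of the tie-breaker applies. Both kinds of incentive guarantee are preserved by averaging, which proves (i).

For (ii), comparing the terms $j\ne i$ shows that every upper set $U$ of $i$ satisfies
\[
f(R)(U)\ge\frac1n+\frac{n-1}{n}f(R_{-i})(U).
\]
The right side is at least $f(R_{-i})(U)$, and is larger unless that number is one.

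For (iii), moving agent $j$ to the front of the order shows that term $j$ is supported within the support of RSD. This support contains no Pareto dominated alternative. If $q$ SD-dominates $f(R)$, then for small $\eta>0$ the vector $\RSD(R)+\eta(q-f(R))$ is a lottery that SD-dominates $\RSD(R)$.\qed
\end{proof}

\begin{proposition}\label{prop:basic}
The tie-breaker $\varphi_S$ is anonymous and serial, and satisfies strong SD-participation. Its lottery can be computed exactly in time $(nkd)^{O(1)}B^{O(B\log d)}$.
\end{proposition}
\begin{proof}
The present labels depend only on how often each ballot is cast, and the closing list contains every ballot cast. This gives the first two claims.

Once repetitions are deleted, a seed lists the present labels according to an order of all labels that does not depend on the profile. A new agent either leaves the set of present labels unchanged or adds one label carrying her ballot. By Lemma~\ref{lem:insert}(i), she is weakly better off for every seed.

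There are $(kd)^{O(1)}$ choices of $h_0$. Since $\log M=O(B)$, there are $B^{O(1)}$ choices for each of the $O(B\log d)$ rounds. Each seed is processed in time $(nkd)^{O(1)}$.\qed
\end{proof}

We turn to incentives. From now on the seed is uniformly random, so its components are independent. Fix an agent $i$ and the ballots of the others, and let $Y$ be the set of labels that are present without $i$. The plan is to compare $\varphi_S$ with an ideal process in which the position of $i$ is independent of everything else.

For distinct $x,y\in S$, let $D(x,y)$ be the set of labels in $Y$ that have copy number at most $w$ and do not tie $x$ and $y$. The pair is \emph{wide} if $|D(x,y)|\ge w$, and \emph{narrow} otherwise. For a narrow pair, $D(x,y)$ contains every label of $Y$ that separates $x$ from $y$, because a separating label with copy number $w+1$ would come with $w$ further copies.

For each wide pair, choose $w$ labels from $D(x,y)$. Let $Y^*$ consist of all chosen labels together with the sets $D(x,y)$ of all narrow pairs. Then $|Y^*|<k^2w$, and all copy numbers in $Y^*$ are at most $w$. If $h_0$ is fixed and $h_0(\alpha)\ne h_0(\beta)$, then in each round
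\begin{equation}\label{eq:pair}
\Pr[\alpha\text{ is called}]=\frac1B,\qquad
\Pr[\beta\text{ is called}\mid\alpha\text{ is called}]\le\frac2B.
\end{equation}

Given a working set $W$ and $a\in W$, an \emph{objector} to $a$ is a label in $Y$ whose ballot strictly prefers some element of $W$ to $a$. The purpose of the opening is to leave few objectors.

\begin{lemma}\label{lem:open}
Fix a map $h_0$ that is injective on $Y^*$, and run the opening with the labels $Y$. With probability at least $1-2/d$, every surviving alternative has fewer than $w$ objectors, and all of them lie in $Y^*$.
\end{lemma}
\begin{proof}
Consider a wide pair and its $w$ chosen labels. By~\eqref{eq:pair}, a round calls a given one of them and none of the others with probability at least $(1-2w/B)/B\ge1/(2B)$. These $w$ events are disjoint. The probability that the first $8w$ rounds call none of the chosen labels is therefore at most
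\begin{equation}\label{eq:miss}
\Bigl(1-\frac{w}{2B}\Bigr)^{8w}\le e^{-w/(2d)}\le\frac1{k^2d}.
\end{equation}
If one is called, at most one member of the pair survives. So with probability at least $1-1/d$, all pairs that survive these rounds are narrow. Condition on any such outcome. From then on, all objectors lie in $Y^*$.

Suppose that $a$ is alive and has at least $w$ objectors at the start of a later round. Choose a set $E$ of $w$ of them. For each $\alpha\in E$, choose a surviving alternative $x_\alpha$ that $\alpha$ strictly prefers to $a$. Consider the event that the round calls $\alpha$ and no other label of $E\cup D(a,x_\alpha)$. This set lies in $Y^*$ and has at most $2w$ elements, so the event has probability at least $(1-4w/B)/B\ge1/(2B)$.

On this event, $a$ is eliminated during the round. Indeed, all earlier ballots of the round tie $a$ and $x_\alpha$. If $a$ is still alive at the turn of $\alpha$, then so is $x_\alpha$, and $\alpha$ removes $a$. The events for different $\alpha\in E$ are disjoint, so $a$ is eliminated with conditional probability at least $w/(2B)$.

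The set of objectors to $a$ can only shrink over time. If $a$ ends the opening alive with at least $w$ objectors, it has thus survived this risk in each of the last $8w$ rounds. By~\eqref{eq:miss}, this has probability at most $1/(k^2d)$. A union bound over $a$ completes the proof.\qed
\end{proof}

Let $p_r$ be the lottery of $\varphi_S$ when $i$ reports the ballot $r$. We call the corresponding random sequence the \emph{real run}. For the \emph{ideal run}, form the sequence for $Y$ alone. Independently draw $\theta\in\{1,2,\dots\}$ with $\Pr[\theta=t]=(1-1/B)^{t-1}/B$. Insert $r$ directly before the $\theta$th main round, or before the closing list if $\theta>L$. Let $q_r$ be the distribution of the winner.

\begin{lemma}\label{lem:couple}
For every ballot $r$ and every $U\subseteq S$, we have $|p_r(U)-q_r(U)|\le7/d$.
\end{lemma}
\begin{proof}
Suppose that $c$ other agents cast $r$, and let $\kappa=(r,\min\{c+1,w+1\})$. The real run uses the labels $Y\cup\{\kappa\}$. Either $\kappa\notin Y$ or its copy number is $w+1$, so $\kappa\notin Y^*$. We couple the two runs so that their winners differ with probability at most $7/d$.

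\emph{The opening.} Both runs use the same $h_0$ and the same opening rounds. We discard three events:
\begin{itemize}
\item $h_0$ is not injective on $Y^*\cup\{\kappa\}$, which has probability at most $\binom{k^2w}{2}\cdot\frac2M\le1/d$;
\item $h_0$ is injective there but the conclusion of Lemma~\ref{lem:open} fails, which has probability at most $2/d$;
\item the opening calls $\kappa$, which has probability at most $16w/B=2/d$.
\end{itemize}
Condition on any remaining choice of $h_0$ and the opening. The two runs then have the same prefix. Let $W$ be the working set after it. Objectors will refer to this set $W$.

\emph{The main rounds.} Number these rounds $1,\dots,L$. Let $\nu$ be the distribution of a pair $(h_t,b_t)$, and let $\nu_1$ and $\nu_0$ be its conditional distributions given that $\kappa$ is called and is not called. Then
\[
\nu=\tfrac1B\,\nu_1+\bigl(1-\tfrac1B\bigr)\nu_0 .
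\]
Draw $\theta$. The event $\theta>L$ has probability at most $e^{-L/B}\le1/d$, and on it we couple arbitrarily. Otherwise \emph{mark} round $\theta$, and mark each earlier round independently with probability $1/B$. Given the marks, make independent draws as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
Round&Real run&Ideal run\\
\midrule
$t<\theta$, unmarked\quad&\multicolumn{2}{c}{one common draw from $\nu_0$}\\
$t<\theta$, marked&$\nu_0$&$\nu_1$\\
$t=\theta$&$\nu_1$&$\nu$\\
$t>\theta$&\multicolumn{2}{c}{one common draw from $\nu$}\\
\bottomrule
\end{tabular}
\end{center}
The real run has the correct distribution, with $\theta$ being the first main round that calls $\kappa$. In the ideal run, the rounds are independent draws from $\nu$ for every value of $\theta$, as required.

\emph{A common subsequence.} Form a third sequence from the opening, the labels of $Y$ called in the unmarked main rounds, and the closing list of $Y$. Put the single ballot $r$ in the place of round $\theta$, and leave the other marked rounds empty. Let $a\in W$ be its winner. The alternative $a$ is determined by $\theta$, the marks, and the common draws. Conditioning on all of these does not affect the draws in the marked rounds.

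Apart from repetitions of $r$, which have no effect, each of the two runs arises from the third sequence by inserting labels of $Y$ that are called in its marked rounds. If none of these is an objector to $a$, then both runs have winner $a$ by Lemma~\ref{lem:insert}(ii).

There are fewer than $w$ objectors to $a$, and they lie in $Y^*$. By~\eqref{eq:pair}, each is called with probability $1/B$ under $\nu$, at most $2/B$ under $\nu_1$, and at most $1/(B-1)\le2/B$ under $\nu_0$. The expected number of marked rounds is at most $1+\mathbb E[\theta-1]/B\le2$, and each has two draws. Hence an objector is inserted with probability at most $2\cdot2\cdot w\cdot 2/B=1/d$.

The exceptional probabilities sum to at most $(1+2+2+1+1)/d$.\qed
\end{proof}

\begin{theorem}\label{thm:main}
Fix $\eps\in(0,1)$. On the domain of all weak orders, HEC is anonymous, ex post efficient, and $\eps$-strategyproof, and it satisfies proportional share and very strong SD-participation. If $k\ge3$ bounds the size of every top indifference class, then its lottery can be computed exactly by a deterministic algorithm in time $(nm)^{O(1)}k^{O(\log\log k)}$, where the implied constants depend only on $\eps$.
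\end{theorem}
\begin{proof}
Let $r$ be the true ballot of $i$ on $S$, let $U$ be one of its upper sets, and let $r'$ be any ballot. In the ideal run, neither the sequence for $Y$ nor the place of insertion depends on the report. So Lemma~\ref{lem:insert}(i) gives $q_{r'}(U)\le q_r(U)$. By Lemma~\ref{lem:couple},
\[
p_{r'}(U)\le q_{r'}(U)+\tfrac7d\le q_r(U)+\tfrac7d\le p_r(U)+\tfrac{14}d\le p_r(U)+\eps .
\]
Thus every $\varphi_S$ is $\eps$-strategyproof. The axioms now follow from Proposition~\ref{prop:basic} and Lemma~\ref{lem:ec}. HEC evaluates $n$ tie-breakers. For fixed $\eps$, each has $B=O(\log k)$, and so $B^{O(B\log d)}=k^{O(\log\log k)}$.\qed
\end{proof}

If the seeds need not be explicit, the superpolynomial factor disappears. We fix the randomness in advance, in the manner of Adleman~\cite{Adl}. An opening phase ensures that one choice serves electorates of every size.

\begin{theorem}\label{thm:table}
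For all $m$ and $\eps\in(0,1)$, there are a PSCF on $m$ alternatives with the five axiomatic properties of Theorem~\ref{thm:main} and a table of $(m/\eps)^{O(1)}$ bits such that, given the table, one deterministic algorithm computes the lottery exactly in time $(nm/\eps)^{O(1)}$ for every $n$. Such a table can be generated in randomized time $(m/\eps)^{O(1)}$ with success probability at least $1-2^{-m}$.
\end{theorem}
\begin{proof}
Let $d$ now be the least power of two with $d\ge10/\eps$. Put $w=d\lceil\log_2(m^2d)\rceil$ and $t=m^2w$. Define labels and wide and narrow pairs as before. Over all sets $S$, there are at most $(m+1)^m(w+1)$ labels. Identify them with distinct elements of a field $F$ of characteristic two with $|F|\ge dt^2$ and $\log|F|=(md)^{O(1)}$. Order $F$ by its binary encoding, and let $F_0$ consist of the first $|F|/d$ elements.

The table lists $K$ independent, uniformly random polynomials over $F$ of degree less than $t$. A seed is an ordered pair $(P,Q)$ of entries, possibly equal. The opening lists the present labels $\alpha$ with $P(\alpha)\in F_0$ in the fixed order. It is followed by all present labels sorted by their $Q$-values, with ties in the fixed order. As in Proposition~\ref{prop:basic}, this tie-breaker is anonymous and serial and satisfies strong SD-participation, for every table.

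The values of a random polynomial at any $t$ labels are independent and uniform. Consider the following tests on a polynomial:
\begin{enumerate}
\item a given label is mapped into $F_0$;
\item none of $w$ given labels is mapped into $F_0$;
\item a given set of at most $t$ labels, sorted by value and run from a given working set $W$, has its winner in a given set $U$.
\end{enumerate}
There are $2^{(md)^{O(1)}}$ tests. By Hoeffding's inequality and a union bound, some $K=(md)^{O(1)}$ ensures the following with probability at least $1-2^{-m}$: for every test, the fraction of entries that pass it is within $1/(m^2d)$ of its probability. Fix such a table.

Take $i$, $Y$, and $\kappa$ as before. The opening calls $\kappa$ with probability at most $2/d$. It misses the chosen labels of some wide pair with probability at most
\[
\binom m2\Bigl((1-1/d)^w+\frac1{m^2d}\Bigr)\le\frac1d .
\]
Outside these events, the working set $W$ after the opening is the one obtained from $Y$ alone, and all its pairs are narrow. There are then at most $t$ present labels that are not indifferent on $W$. They correspond one-to-one to the agents who are not indifferent on $W$, because their copy numbers do not reach the cap. Independent uniform values sort them uniformly, up to ties of probability at most $t^2/|F|\le1/d$. Since $Q$ is chosen independently of $P$, the third test shows that the probability of each $U$ is within $2/d$ of its probability when all agents' ballots are run from $W$ in uniformly random order.

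For every report, the tie-breaker is therefore within $5/d$, on every set $U$, of the process that runs the opening on $Y$ and then all agents in uniformly random order. That process is SD-strategyproof for $i$ by Lemma~\ref{lem:insert}(i). Hence the tie-breaker is $10/d$-strategyproof. It has $K^2$ seeds, and Lemma~\ref{lem:ec} completes the proof.\qed
\end{proof}

\section{Lexicographic Equal Contribution}

If agents compare lotteries lexicographically, we can have exact strategyproofness, neutrality, and polynomial time together.

For $x\in S$, let $N(x)=\{j:x\in\tp_j(S)\}$. Partition $S$ into \emph{cells} according to $N(x)$, and write $N(C)$ for the common value on a cell $C$. A cell is \emph{leading} if $N(C)$ is inclusion-maximal among all cells. Its \emph{weight} is $m^{|N(C)|}$. If $S$ is a single cell, then all agents are indifferent on $S$, and we let $\psi_S(R)$ be uniform. Otherwise let
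\begin{equation}\label{eq:lec}
\psi_S(R)=\sum_{C\text{ leading}}\frac{m^{|N(C)|}}{Z}\,\psi_C(R),
\end{equation}
where $Z$ is the total weight of the leading cells. Equation~\eqref{eq:lec} also holds, trivially, for a single cell. LEC is the rule~\eqref{eq:ec} with the tie-breakers $\psi_S$.

\begin{example}\label{ex:mr}
Take the profile
\[
1:\ x,y,z\qquad 2,3:\ x,z,y\qquad 4:\ \{y,z\},x.
\]
Both LEC and MR, as specified in~\cite[Section 5.3]{Part}, return $\frac34x+\frac1{16}y+\frac3{16}z$. Now let agent 1 report $\{x,y\},z$. Under MR, each agent contributes to those of her top alternatives that have the most first places. So agent 1 still contributes to $x$, while agent 4 contributes to $y$. The result is $\frac34x+\frac14y$, which agent 1 strictly SD-prefers. LEC returns $\frac{11}{16}x+\frac18y+\frac3{16}z$, which is worse for her.
\end{example}

\begin{theorem}\label{thm:lec}
On the domain of all weak orders, LEC is anonymous, neutral, ex post efficient, and DL-strategyproof, and it satisfies proportional share and very strong SD-participation. Its lottery can be computed exactly in polynomial time.
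\end{theorem}
\begin{proof}
Assume $m\ge2$. Anonymity and neutrality are immediate. The sets visited by the recursion form a laminar family, so there are fewer than $2m$ of them, and all numbers have polynomial length. A leading cell $C$ equals $\bigcap_{j\in N(C)}\tp_j(S)$, so running the ballots of $N(C)$ reduces $S$ to $C$. By induction, $\psi_S$ is serial. By Lemma~\ref{lem:ec}, it remains to prove that $\psi_S$ is DL-strategyproof and satisfies strong SD-participation. We prove both by induction on $|S|$, the case $|S|=1$ being trivial.

Let $T=\tp_i(S)$ for the true preference of $i$. Primes refer to another report of $i$, with top class $T'$ in $S$. Under either report, call a leading cell \emph{inner} if it meets $T$ and \emph{outer} otherwise. Let $I,O$ and $I',O'$ be the total weights of the inner and outer cells under the two reports. Truthful inner cells lie inside $T$, and $I>0$.

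First, $I'\le I$. Let $C'$ be inner under the other report, and take $x\in C'\cap T$. Then $N'(x)\subseteq N(x)\subseteq N(C)$ for some truthful leading cell $C$, which is inner because $i\in N(x)$. Assign $C'$ to $C$. The sets $N'(C')$ assigned to $C$ form an antichain of at most $m$ subsets of $N(C)$. If one equals $N(C)$, it is the only one. Otherwise each has weight at most $m^{|N(C)|-1}$. In both cases their total weight is at most that of $C$.

Second, let $C$ be a truthful outer cell. Then $i\notin N(C)$, and by maximality every $x$ with $N(x)\supseteq N(C)$ lies in $C$. If $C\cap T'=\emptyset$, then $C$ remains an outer cell of the same weight. Otherwise $C\cap T'$ is an outer cell of $m$ times that weight. Hence $O'\ge O$, with equality only if the outer cells and their weights are the same under both reports.

\emph{Strategyproofness.} The two lotteries $p$ and $p'$ satisfy
\[
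p'(T)\le\frac{I'}{I'+O'}\le\frac{I}{I+O}=p(T).
\]
If $p(T)=1$ or $p'(T)<p(T)$, we are done. Otherwise $O>0$, and equality forces $I'=I$ and $O'=O$. It also forces all the mass that $p'$ puts on inner cells to lie in $T$. Outside $T$, both lotteries are then mixtures over the same outer cells with the same coefficients. These cells are proper subsets of $S$, so in each of them the truthful report is weakly DL-better by induction. The same holds for the mixture.

\emph{Participation.} Abstaining has the same effect as reporting complete indifference, which adds $i$ to every set $N(x)$ and scales all weights equally. For this report $T'=S$, so each truthful outer cell remains outer with $m$ times its weight. Conversely, an outer cell $C'$ for this report is a leading cell of the other agents that misses $T$. It is therefore also a truthful outer cell. Thus $O'=mO$ and $I'+O'\le m(I+O)$. Each outer cell consequently has a weakly smaller coefficient in~\eqref{eq:lec} when $i$ participates.

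Let $U$ be an upper set of $i$ on $S$. When she participates, only outer cells put mass on $S\setminus U$. By induction, the lottery of each such cell puts no more mass there than when she abstains. Hence $p(S\setminus U)\le p'(S\setminus U)$.\qed
\end{proof}

For an agent with at most two indifference classes, DL and SD coincide. So LEC, like RMEC, is SD-strategyproof on the dichotomous domain. It is also SD-strategyproof on the strict domain, where it is random dictatorship.

\section{Approximating RSD}

Sampling estimates RSD probabilities to within a small additive error. We now show that relative error is out of reach. Suppose that no other alternative is tied with $a$ by all agents. If $\RSD(R)(a)$ is positive, it lies between $1/n!$ and $1$. For dichotomous preferences it is then at least $2^{-n}$, because $a$ wins whenever all agents with $a$ in their top class come first. The next theorem shows that these trivial estimates are essentially the best that can be found in polynomial time, unless $\mathrm P=\mathrm{NP}$.

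\begin{theorem}\label{thm:rsd}
Fix $\eps\in(0,1/2)$. Given $R$ and $a$, it is NP-hard to distinguish
\begin{enumerate}
\item[(i)] $\RSD(R)(a)\ge2^{-\eps n}$ from $0<\RSD(R)(a)\le2^{-(1-\eps)n}$, even for dichotomous preferences;
\item[(ii)] $\RSD(R)(a)\ge(n!)^{-\eps}$ from $0<\RSD(R)(a)\le(n!)^{-(1-\eps)}$, even when each agent has at most three indifference classes.
\end{enumerate}
In particular, there is no FPRAS for RSD probabilities unless $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}
\begin{proof}
Let $\tau$ be the minimum size of a vertex cover of a hypergraph on $v$ vertices. Dinur, Guruswami, Khot, and Regev~\cite{DGKR} proved that, for every fixed $\delta\in(0,1/2)$, it is NP-hard to distinguish $\tau\le\delta v$ from $\tau\ge(1-\delta)v$.\footnote{They obtain cover weight at most $1/(s-1)+\eta$ versus at least $1-\eta$ in $s$-uniform hypergraphs, for all $s\ge3$ and small $\eta>0$. As they note, weights are removed by duplicating vertices.} We may assume that $v$ is large, that there is an edge, and that all edges are nonempty. Write $p=\RSD(R)(a)$.

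(i) We use the profiles from the \#P-hardness proof in~\cite{ABB}. The alternatives are $a$ and the edges. For each vertex, one agent approves $a$ and the edges that do not contain the vertex. Another $v$ agents, the \emph{blockers}, approve everything except $a$. So $n=2v$. By~\eqref{eq:lex}, $a$ wins exactly when the vertices before the first blocker form a cover. It suffices that a fixed minimum cover precedes all blockers, and it is necessary that no blocker is among the first $\tau$ agents. Therefore
\[
\binom{v+\tau}{\tau}^{-1}\le p\le\binom{n-\tau}{v-\tau}\Big/\binom nv .
\]
Let $H$ be the binary entropy function. If $\tau\le\delta v$, then $p\ge2^{-H(\delta)n}$. If $\tau\ge(1-\delta)v$, then $p\le(n+1)2^{(H(\delta)-1)n}$. Choose $\delta$ with $H(\delta)\le\eps/2$.

(ii) Put $s=v^{\lceil1/\delta\rceil}$. For each vertex $u$, create a \emph{chain} of agents $(u,1),\dots,(u,s)$. Then $n=vs$ and $v\le n^\delta$. Besides $a$, create an alternative $x_{u,t,e}$ for each vertex $u$, each $t\in\{2,\dots,s\}$, and each edge $e$. Agent $(u,t)$ ranks it above $a$. Agent $(u,t-1)$ ranks it below $a$, as does every agent $(u',s)\ne(u,t)$ with $u'\in e$. Everyone else ties it with $a$. Each agent is indifferent among the alternatives above $a$, and among those below $a$.

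By~\eqref{eq:lex}, $a$ wins exactly when each agent $(u,t)$ with $t\ge2$ is preceded either by $(u,t-1)$ or by the last agents of a set of chains whose vertices form a cover. We may list the chains of a minimum cover one after another and then order the remaining agents freely. This gives $(n-\tau s)!$ winning orders.

Conversely, in a winning order each of the first $\tau s$ positions holds the next unused agent of some chain. This follows by induction on the position: as long as it has been true, fewer than $\tau$ chains are complete, so their vertices do not form a cover. There are at most $v$ choices at each of these positions. Hence
\[
\frac{(n-\tau s)!}{n!}\le p\le v^{n}\,\frac{(n-\tau s)!}{n!}.
\]
We use $n^n\le(n!)^2$. If $\tau\le\delta v$, then $p\ge n^{-\delta n}\ge(n!)^{-2\delta}$. If $\tau\ge(1-\delta)v$, then $p\le n^{2\delta n}/n!\le(n!)^{4\delta-1}$. Choose $\delta=\eps/4$.

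An FPRAS would distinguish the two cases with bounded error. This gives $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$.\qed
\end{proof}

\section{Discussion}

The large gains from manipulating RMEC are not forced by its participation and fairness guarantees, and avoiding them does not take exponential time. HEC reduces them to any fixed $\eps$ in nearly polynomial time, while keeping anonymity, ex post efficiency, proportional share, and very strong participation exact. LEC removes them in polynomial time for lexicographic agents. By Lemma~\ref{lem:ec}(iii), both rules also share with RMEC the property of being SD-efficient at every profile where RSD is.

\paragraph{A general approach}
The analysis of HEC rests on two facts. Calling a small fraction of the ballots leaves each surviving alternative with few objectors, and inserting ballots that do not object cannot change the winner. It is then enough that the position of any one ballot is nearly independent of what the others do. This is weaker than reproducing the lottery of a uniformly random order, and it may suffice for other mechanisms based on priorities.

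\paragraph{Open problems}
We have not obtained an explicit $\eps$-strategyproof rule with these properties that runs in polynomial time. HEC has $O(\log m)$ rounds and spends $O(\log\log m)$ seed bits on each, so a constant number of bits per round would suffice. Its exponent also grows quickly as $\eps$ decreases, which makes Theorem~\ref{thm:main} an asymptotic result. We do not know whether neutrality can be added within the same time bound, or whether one efficiently computable rule can combine the incentive guarantees of HEC and LEC.

\end{document}
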